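# A Lattice-Theoretic Characterization of Basic Deontic Defaults

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of defeasible norms can usually be completed in several ways. We ask how these completions are related in the default deontic action logic of Castro, Cassano, Fervari and Areces. There they are pairs of ideals, called algebraic extensions, in a fixed Boolean algebra of actions. Basic deontic defaults derive permissions from permissions and prohibitions from prohibitions. We show that their algebraic extensions form a complete lattice under permissiveness.

Our main result is a converse. Let the algebra be atomless, and let Δ be a finite set of arbitrary normal defaults whose actions do not add up to the universal action. Call a context any addition of finitely many atomic facts and basic defaults. Then Δ has the same algebraic extensions in all contexts as one, possibly infinite, set of basic defaults if and only if, in every context, its algebraic extensions form a lattice and its credulous permissions and prohibitions obey Cut. Neither condition, nor the restriction on the actions, can be dropped.

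## 1 Introduction

An autonomous vehicle rarely has a norm for every maneuver, and it fills the gaps with defaults. Suppose that one default permits overtaking and another forbids it. The vehicle can complete its norms in two ways, one plainly more permissive than the other. Now add a third default: if overtaking is forbidden, then using the hard shoulder is permitted. There are still two completions, but each permits something that the other does not. Either maneuver can be defended, and yet the free choice between them cannot.

Castro, Cassano, Fervari and Areces [3] model such reasoning by combining Reiter's default logic [12] with Segerberg's deontic action logic DAL [13]. Actions form a Boolean algebra. A completion, called an *algebraic extension*, consists of an ideal of permitted actions and an ideal of forbidden ones. Their construction covers *basic deontic defaults*, such as the first two defaults above. They leave *mixed* defaults, such as the third, and arbitrary normal defaults for further work.

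Since an algebraic extension has a permitted and a forbidden side, two of them can be compared by permissiveness. We ask what this order looks like, and which defaults make it well behaved. The answer gives an exact semantic meaning to the syntactic restriction made in [3].

### 1.1 Contributions

First, the algebraic extensions of any set of basic defaults form a complete lattice (Theorem 1). Over a countable atomless algebra, the lattices that occur are exactly the MacNeille completions of countable posets (Theorem 2).

Second, over an atomless algebra, we consider finite sets of defaults built from conjunctions of permissions and prohibitions. These include mixed defaults. If a most and a least permissive algebraic extension exist in every context, then all the non-basic defaults are redundant (Theorem 3).

Third, and mainly, we allow arbitrary formulas, again over an atomless algebra. A finite set of normal defaults whose actions do not add up to the universal action is equivalent to a set of basic defaults exactly when it has the lattice property and satisfies Cut in every context (Theorem 4).

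### 1.2 Structure

Section 2 fixes the definitions and Section 3 proves the results. Section 4 gives examples, including three that show Theorem 4 is sharp. Section 5 discusses related work and open questions.

## 2 Preliminaries

### 2.1 States and Formulas

Fix a Boolean algebra $\mathbf A=\langle A,+,\cdot,-,0,1\rangle$ with $0\neq1$, and call its elements *actions*. We write $a\perp b$ for $a\cdot b=0$, and $I\perp J$ when the ideals $I,J$ meet only in $0$.

The algebra is *atomless* if every nonzero action splits into two disjoint nonzero actions. The Lindenbaum–Tarski algebra of actions of a finite consistent set of DAL formulas is countable and atomless, since an unused action symbol splits any nonzero action.

**Definition 1.** A *state* is a pair $(P,F)$ of ideals with $P\perp F$. For actions $p\perp f$, the *principal* state $(p,f)$ is the pair of ideals they generate. We use two orders:

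- *information:* $(P,F)\sqsubseteq(P',F')$ iff $P\subseteq P'$ and $F\subseteq F'$;
- *permissiveness:* $(P,F)\preceq(P',F')$ iff $P\subseteq P'$ and $F\supseteq F'$.

*Formulas* are Boolean combinations of atoms $\mathsf P(a)$ and $\mathsf F(a)$, which hold in $(P,F)$ when $a\in P$ and $a\in F$, respectively. Equations have fixed truth values in $\mathbf A$, so we omit them. Consequence, written $\mathrm{Cn}$, is taken over all states. It is compact, because states are the models of a set of propositional axioms. A *theory* is a set closed under $\mathrm{Cn}$.

The theory $\mathrm{Th}(s)$ is generated by the atoms true in $s$. Its models are the states $t\sqsupseteq s$. In particular, $\mathrm{Th}(q,-q)$ has just one model. The *trace* of a consistent theory $T$ is the state
$$\mathrm{tr}(T)=(\{a:\mathsf P(a)\in T\},\ \{a:\mathsf F(a)\in T\}).$$

### 2.2 Normal Defaults and Algebraic Extensions

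We write $\varphi/\psi$ for the normal default with prerequisite $\varphi$ and consequent $\psi$.

**Definition 2.** Let $\Delta$ be a set of normal defaults and $s$ a state.

- A *derivation* from $s$ is a finite sequence of defaults of $\Delta$ such that each prerequisite follows from $\mathrm{Th}(s)$ and the earlier consequents, and all the consequents together are consistent with $\mathrm{Th}(s)$.
- A theory is *derivable* from $s$ if it is consistent and is generated by $\mathrm{Th}(s)$ and the consequents of some set of derivations.
- A theory $T$ is *closed* if $\psi\in T$ whenever $\varphi/\psi\in\Delta$, $\varphi\in T$, and $\psi$ is consistent with $T$.

An *extension* from $s$ is a closed derivable theory, and its trace is an *algebraic extension*. The set of algebraic extensions is $\mathrm{Ext}(\Delta,s)$. We write $s\Vdash_\Delta\varphi$, and call $\varphi$ *credulous*, if $\varphi$ belongs to some extension from $s$.

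These are Reiter's extensions for the consequence relation $\mathrm{Cn}$. We use three standard facts (cf. [12, §§2–3]).

- **(E1)** Every derivable theory is contained in an extension.
- **(E2)** If $E$ is an extension from $s$, $T$ is derivable from $s$, and $E\cup T$ is consistent, then $T\subseteq E$. So extensions are the maximal derivable theories, and distinct extensions from $s$ share no model.
- **(E3)** If $T$ is derivable from $s\sqsubseteq s'$ and is consistent with $\mathrm{Th}(s')$, then $\mathrm{Cn}(T\cup\mathrm{Th}(s'))$ is derivable from $s'$. So an extension $E$ from $s$ is an extension from every $s'$ with $s\sqsubseteq s'\sqsubseteq\mathrm{tr}(E)$.

Fact (E1) follows from compactness and Zorn's lemma, and (E2) by induction along derivations. For (E3), replay the same derivations from $s'$.

**Definition 3.** A default is *basic* if it is a *P-default* $\mathsf P(a)/\mathsf P(b)$ or an *F-default* $\mathsf F(a)/\mathsf F(b)$. We identify $\top$ with $\mathsf P(0)$ and with $\mathsf F(0)$.

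A *context* is a finite set $\Gamma$ of basic defaults together with a principal state $s$. Two sets $\Delta,\Delta'$ are *equivalent* if $\mathrm{Ext}(\Delta\cup\Gamma,s)=\mathrm{Ext}(\Delta'\cup\Gamma,s)$ for every context.

**Definition 4.** We consider two conditions on $\Delta$, each required for every context $\Gamma,(p,f)$. Put $\Theta=\Delta\cup\Gamma$.

- **(L)** $\mathrm{Ext}(\Theta,(p,f))$ is a lattice under $\preceq$.
- **(Cut)** If $(p,f)\Vdash_\Theta\mathsf P(a)$ and $(p+a,f)\Vdash_\Theta\mathsf P(b)$, then $(p,f)\Vdash_\Theta\mathsf P(b)$. The same holds with permissions and prohibitions exchanged.

Thus (Cut) says that a credulous permission may serve as a lemma for further permissions, and likewise for prohibitions. Both conditions are invariant under equivalence.

In [3], $\mathbf A$ is the Lindenbaum–Tarski algebra of a set $\Phi$, and $s$ collects the provably permitted and the provably forbidden actions. Algebraic extensions of basic defaults are defined there as fixed points of an operator. As printed, that operator does not mention its argument. We read its disjointness tests as tests against the candidate fixed point, as in Reiter's definition, and this gives Definition 2. A further test in [3], by "deontic duals", depends only on $\Phi$ and the default. It discards some defaults in advance, and Theorem 1 applies to those that remain.

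Consequence over $\mathbf A$ is stronger than provability in DAL. For example, $\neg(a_0=0)$ holds over the free algebra but is not provable. So the completeness theorem of [3] fails as stated for negated equations. We do not use it, and all our results concern the algebraic semantics.

### 2.3 Cells

Let $W$ be a finite set of pairwise disjoint nonzero actions, called *cells*. It is a *partition* if its join is $1$. An action is *over* $W$ if it is a join of cells. A formula, default or principal state is over $W$ if its actions are. Any finitely many actions are over a common partition.

The *pattern* of a state maps each cell to $+$ if it is permitted, to $-$ if it is forbidden, and to $\circ$ otherwise. We order patterns pointwise by $-<\circ<+$.

**Property 1.**

1. The truth of a formula over $W$ depends only on the pattern, and every pattern is realized by a principal state over $W$.
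2. A consistent theory generated by formulas over $W$ has a trace over $W$.
3. For defaults and states over $W$, a bijection of $W$ onto another set of cells preserves derivations, extensions and traces.

*Proof.* A join of cells is permitted iff each of its cells is, and likewise for prohibition. A pattern is realized by permitting the join of its $+$ cells and forbidding the join of its $-$ cells. This proves (1).

The trace of a theory is the intersection of its models. By (1), each model lies $\sqsubseteq$-above a model over $W$ with the same pattern, which gives (2). Also by (1), consequence over $W$ is that of independent three-valued variables, whatever the cells are. This gives (3). ∎

## 3 The Order of Algebraic Extensions

### 3.1 Basic Deontic Defaults

**Theorem 1.** *Let $\Sigma$ be any set of basic defaults and $s=(P_0,F_0)$ any state.*

1. *$\mathrm{Ext}(\Sigma,s)$ is a complete lattice under $\preceq$.*
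2. *For its members, $(P,F)\preceq(P',F')$ iff $P\perp F'$.*
3. *The credulously permitted actions form the least ideal that contains $P_0$ and is closed under those P-defaults whose consequent is disjoint from $F_0$. The dual holds for prohibitions.*

*In particular, $\Sigma$ satisfies (L) and (Cut).*

*Proof.* Let $\mathcal P$ consist of the ideals generated by $P_0$ and the consequents of some set of derivations that use only P-defaults. Define $\mathcal F$ dually. The P-steps and the F-steps of a derivation do not use each other. Hence the derivable theories are the theories $\mathrm{Th}(P,F)$ with $P\in\mathcal P$, $F\in\mathcal F$ and $P\perp F$.

Both families are closed under joins of ideals. By distributivity, a join of ideals disjoint from $F$ is disjoint from $F$. So each $F\in\mathcal F$ has a largest $F^*\in\mathcal P$ disjoint from it. Likewise each $P\in\mathcal P$ has a largest $P^*\in\mathcal F$ disjoint from it. We obtain a Galois connection:
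$$P\subseteq F^*\iff P\perp F\iff F\subseteq P^*.$$
The maximal derivable pairs are those with $P=F^*$ and $F=P^*$, which gives (2).

The least upper bound of a family $(P_i,F_i)$ is $(Q^{**},Q^*)$, where $Q$ is the join of the $P_i$ in $\mathcal P$. This gives (1).

The greatest element is $(F_0^*,F_0^{**})$, and $F_0^*$ is the ideal described in (3). For fixed $F_0$, that ideal is given by a closure operator applied to $P_0$, which yields (Cut). ∎

**Theorem 2.**

1. *A nonempty finite set $\mathcal L$ of principal states equals $\mathrm{Ext}(\Sigma,s)$ for some basic $\Sigma$ and some $s$ iff it is a lattice under $\preceq$ and satisfies Theorem 1(2).*
2. *If $\mathbf A$ is countable and atomless, the lattices $\mathrm{Ext}(\Sigma,s)$ with $\Sigma$ basic are, up to isomorphism, exactly the MacNeille completions of countable posets. In particular, every finite lattice occurs.*

*Proof.* (1) Necessity is Theorem 1. For sufficiency, write each $x\in\mathcal L$ as $(p_x,f_x)$. Take all defaults $\top/\mathsf P(p_x)$ and $\top/\mathsf F(f_x)$, and let $s=(0,0)$. Every member of $\mathcal L$ is derivable, and it is closed by the disjointness condition.

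Any derivable state has the form $(\sum_{x\in X}p_x,\sum_{y\in Y}f_y)$, where $x\preceq y$ for all $x\in X$ and $y\in Y$. It lies $\sqsubseteq$-below the join of $X$ in $\mathcal L$. So there are no other algebraic extensions.

(2) Let $R$ be a nonempty countable poset and $N=\{(x,y)\in R^2:x\not\le y\}$. Let $p_x$ be the row of $N$ at $x$ and $f_y$ its column at $y$. Then $p_x\cap f_y=\emptyset$ iff $x\le y$.

These sets generate a countable Boolean algebra of subsets of $R^2$. Like every countable Boolean algebra, it embeds in $\mathbf A$. Take the defaults $\top/\mathsf P(p_x)$ and $\top/\mathsf F(f_y)$. Their extensions from $(0,0)$ correspond, preserving order, to the maximal pairs $(X,Y)$ with $X\le Y$ elementwise. These pairs form the MacNeille completion of $R$.

Conversely, only countably many $Q\in\mathcal P$ arise from a single derivation. Every algebraic extension is a join of the corresponding elements $(Q^{**},Q^*)$, and the dual holds for meets. A complete lattice is the MacNeille completion of any subset that is both join-dense and meet-dense [4, Ch. 7]. ∎

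### 3.2 Mixed Defaults

Call a default *conjunctive* if it has the form
$$\mathsf P(p)\wedge\mathsf F(f)\ /\ \mathsf P(q)\wedge\mathsf F(g).$$
We count it as basic if $f=g=0$ or $p=q=0$. The mixed defaults $\mathsf F(f)/\mathsf P(q)$ and $\mathsf P(p)/\mathsf F(g)$ are conjunctive. Conjunctive defaults derive only theories of the form $\mathrm{Th}(t)$.

**Theorem 3.** *Let $\mathbf A$ be atomless and $\Delta$ a finite set of conjunctive defaults. The following are equivalent.*

1. *In every context there is a most permissive and a least permissive algebraic extension.*
2. *In every context the credulously permitted actions are closed under $+$, and so are the credulously forbidden ones.*
3. *$\Delta$ is equivalent to the set of its basic members.*

*Proof.* Theorem 1 gives (3)⇒(1), and (1)⇒(2) is immediate.

Assume (2), and let $d\in\Delta$ be as displayed. Put $r=p+q$ and $h=f+g$. If $r\cdot h\ne0$, then $d$ is never applied, so assume $r\perp h$.

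Take a partition $W$ with $\Delta$ over $W$. Split each cell disjoint from $r$ into two nonzero halves. Let $c^+$ be the join of the first halves and $c^-$ the join of the second. Consider the context with state $(p,c^-)$ and defaults $\top/\mathsf F(f)$ and $\top/\mathsf P(c^+)$.

Here $\mathsf P(c^+)$ is credulous. So is $\mathsf P(q)$: apply $\top/\mathsf F(f)$ and then $d$. By (2), one derivation yields both. Since $r+c^++c^-=1$, it ends in the state $(r+c^+,c^-)$.

An action over $W$ that is below $r+c^+$ is below $r$, and one that is below $c^-$ is $0$. So every default of $\Delta$ used in this derivation is a P-default whose actions are below $r$. As $c^+\perp r$, the steps from the context can be deleted. Thus P-defaults of $\Delta$ lead from $p$ to exactly $r$.

Symmetrically, F-defaults of $\Delta$ lead from $f$ to exactly $h$. Any application of $d$, in any context, can be replaced by these two sequences with the same result. Hence deleting the non-basic defaults changes no derivable theory. ∎

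The loss of a most permissive extension also has a computational cost.

**Property 2.** *Over the free countable algebra, with actions given as terms and finite input, deciding $s\Vdash\mathsf P(a)$ is coNP-complete for basic defaults. It is $\Sigma_2^p$-complete when mixed defaults are also allowed.*

*Proof.* Let $s=(p,f)$. In the basic case, by Theorem 1(3), the answer is negative iff there is a set $S$ of P-defaults with the following property. Writing $x$ for the join of $p$ and the consequents in $S$, we have $a\not\le x$, and each P-default outside $S$ has a prerequisite not below $x$ or a consequent meeting $f$. Truth assignments witness all these conditions, so the problem is in coNP. With no defaults and $s=(0,0)$, it asks whether $a=0$, so it is coNP-hard.

With mixed defaults, guess a derivation and check it with an NP oracle. For hardness, take a quantified Boolean formula $\exists x_1\dots x_n\forall\vec y\,\theta$. From new generators, build disjoint nonzero actions $t,z_1,\dots,z_n$. Use the defaults
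$$\top/\mathsf P(z_i),\qquad \top/\mathsf F(z_i),\qquad \mathsf P(z_i)/\mathsf P(t\cdot-x_i),\qquad \mathsf F(z_i)/\mathsf P(t\cdot x_i).$$
The extensions from $(0,0)$ correspond to the minterms $\sigma$ in the $x_i$, and the permitted part of $t$ is $t\cdot-\sigma$. So $\mathsf P(t\cdot-\theta)$ is credulous iff $\sigma\le\theta$ for some $\sigma$. ∎

### 3.3 Arbitrary Normal Defaults

With negation and disjunction, an extension may contain information that its trace does not show. A non-basic default may also be indispensable and still be replaceable by basic ones (Example 2). So Theorem 3 does not carry over.

Call a finite set of defaults *local* if the join of the actions occurring in it is not $1$. A traffic code is local, for instance, if all its actions are ways of driving and the agent can also do something else.

**Theorem 4.** *Let $\mathbf A$ be atomless and $\Delta$ a finite local set of normal defaults. Then $\Delta$ is equivalent to a set of basic defaults iff it satisfies (L) and (Cut).*

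Necessity follows from Theorem 1. For the rest of this section, assume that $\Delta$ is finite and local and satisfies (L) and (Cut). Let $\Theta=\Delta\cup\Gamma$, where $\Gamma$ is any finite set of basic defaults. For principal $s$, the lattice $\mathrm{Ext}(\Theta,s)$ is finite, and its members are principal by Property 1.

We first extract candidate basic defaults from $\Theta$.

**Definition 5.** Put
$$p\rhd^+_\Theta q\iff p\le q\text{ and }(p,-q)\Vdash_\Theta\mathsf P(q),$$
$$f\rhd^-_\Theta g\iff f\le g\text{ and }(-g,f)\Vdash_\Theta\mathsf F(g).$$

Both relations are reflexive. We drop the subscript when it is $\Theta$. The next property shows that what is derived separately on the two sides can be derived jointly.

**Property 3.** *If $p\rhd^+q$, $f\rhd^-g$ and $q\perp g$, then $(p,f)\Vdash_\Theta\mathsf P(q)\wedge\mathsf F(g)$.*

*Proof.* Take a partition over which $\Theta,p,q,f,g$ all lie. By locality, some cell $c$ is disjoint from every action of $\Delta$. Split $c$ into five nonzero parts $c',z_1,\dots,z_4$, and rename $c$ to $c'$. This leaves $\Delta$ unchanged and turns $\Gamma$ into another finite basic set.

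By Property 1(3) we may work with the renamed data, for which we keep the same letters. Let $W$ be the new set of cells and $v$ its join. Put $\bar q=v\cdot-q$ and $\bar g=v\cdot-g$. The hypotheses now say that $\mathsf P(q)$ is derivable from $(p,\bar q)$ and that $\mathsf F(g)$ is derivable from $(\bar g,f)$. Also $p\le q\le\bar g$ and $f\le g\le\bar q$.

Add eight basic defaults:
$$\top/\mathsf P(z_i),\quad\top/\mathsf F(\bar q+z_i)\quad(i=1,2),$$
$$\top/\mathsf F(z_j),\quad\top/\mathsf P(\bar g+z_j)\quad(j=3,4).$$
The following are algebraic extensions of the enlarged set from $(p,f)$:
$$s_1=(q+z_2,\ \bar q+z_1+z_3+z_4),\qquad s_2=(q+z_1,\ \bar q+z_2+z_3+z_4),$$
$$s_3=(\bar g+z_1+z_2+z_3,\ g+z_4),\qquad s_4=(\bar g+z_1+z_2+z_4,\ g+z_3).$$
For $s_1$, apply the defaults with consequents $\mathsf F(\bar q+z_1)$, $\mathsf P(z_2)$, $\mathsf F(z_3)$ and $\mathsf F(z_4)$. Then replay the derivation of $\mathsf P(q)$. The resulting theory has $s_1$ as its only model, so it is closed. The other three cases are symmetric.

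We have $s_1,s_2\preceq s_3,s_4$. By (L), some extension $E$ has its trace above $s_1,s_2$ and below $s_3,s_4$. So $E$ contains $\mathsf P(q+z_1+z_2)$ and $\mathsf F(g+z_3+z_4)$. Its derivation therefore uses no default $\top/\mathsf F(\bar q+z_i)$ and no default $\top/\mathsf P(\bar g+z_j)$.

The other new defaults concern only the $z_k$. By Property 1(1), they have no effect on consequences over $W$. Deleting them leaves a $\Theta$-derivation of $\mathsf P(q)\wedge\mathsf F(g)$ from $(p,f)$, and (E1) applies. ∎

**Property 4.** *The relations $\rhd^+$ and $\rhd^-$ are transitive.*

*Proof.* Let $p\rhd^+q\rhd^+r$. Property 3 with $f=g=-r$ gives $(p,-r)\Vdash_\Theta\mathsf P(q)$. Since $(q,-r)\Vdash_\Theta\mathsf P(r)$, (Cut) gives $p\rhd^+r$. The other case is symmetric. ∎

The next two properties limit the information that an extension can hide from its trace.

**Property 5.** *Let $\Theta$ and $s$ be over a partition $W$, and let $E$ be an extension from $s$. Among the patterns of models of $E$, no maximal or minimal one takes the value $\circ$.*

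*Proof.* By symmetry, consider a maximal pattern $m$. Suppose that $m(w)=\circ$. Let $g$ be the join of the $-$ cells of $m$. Let $q$ be the join of its $+$ cells and of a nonzero proper part of each $\circ$ cell.

The state $(q,g)$ has pattern $m$, so it is a model of $E$. Every state $\sqsupseteq(q,g)$ has a pattern $\ge m$. By maximality, all models of $E\cup\mathrm{Th}(q,g)$ have pattern $m$.

Split $w\cdot-q$ into nonzero parts $x_1,x_2$, and add the defaults $\top/\mathsf P(x_1)$ and $\top/\mathsf P(x_2)$. Let
$$T_i=\mathrm{Cn}(E\cup\mathrm{Th}(q+x_i,g)).$$
The state $(q+x_i,g)$ has pattern $m$, so it is a model of $T_i$ and is its trace. By (E3), $T_i$ is derivable from $(q,g)$. It is closed under $\Theta$, since it decides every formula over $W$. It contains $\neg\mathsf P(w)$, which blocks the other new default. So $T_1$ and $T_2$ are extensions from $(q,g)$.

By (L), some extension $E'$ from $(q,g)$ has its trace $\preceq$-below both of theirs. It contains neither $\mathsf P(x_1)$ nor $\mathsf P(x_2)$. Hence it is generated by $\mathrm{Th}(q,g)$ and formulas over $W$.

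Take a model of $E'$. If it permits $w$, it satisfies $\mathsf P(x_1)$. Otherwise it has value $\circ$ at $w$, because $q\cdot w\ne0$. In that case change it below $w$, so that exactly $q\cdot w+x_1$ is permitted there and nothing nonzero is forbidden. This preserves both its pattern and $\mathrm{Th}(q,g)$. In either case $\mathsf P(x_1)$ is consistent with $E'$, which contradicts the closedness of $E'$. ∎

**Property 6.** *Let $E$ be an extension of $\Theta$ from a principal state, with trace $(p,f)$. Then $(p,-p)$ and $(-f,f)$ are models of $E$, and $E$ is the only extension from $(p,f)$.*

*Proof.* Call an extension *ample* if it has the two models that the statement associates with its trace. By (E3), $E$ is an extension from $(p,f)$. We first show:

(∗) If all extensions from $(p,f)$ are ample, then $E$ is the only one.

The greatest member of $\mathrm{Ext}(\Theta,(p,f))$ forbids exactly $f$, since it is $\succeq\mathrm{tr}(E)$ and $\sqsupseteq(p,f)$. An extension with that trace shares the model $(-f,f)$ with $E$, so it equals $E$ by (E2). Symmetrically, the least member is also $\mathrm{tr}(E)$. Thus every extension from $(p,f)$ has trace $(p,f)$, shares a model with $E$, and equals $E$. This proves (∗).

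It remains to prove ampleness. Fix a partition $W$ for $\Theta$ and the initial state. We treat all extensions from states over $W$, by induction on the number of cells disjoint from both components of the trace. Suppose that $E$ is not ample. By symmetry, assume that $(p,-p)$ is not a model of $E$.

Among the patterns of models of $E$, choose a minimal $n$ and a maximal $m$ with $n\le m$. By Property 5, they are the patterns of models $(q,-q)$ and $(-g,g)$ over $W$. We have $q\perp g$, $p<q$ and $f\le g$.

Every model of $E\cup\{\mathsf F(-q)\}$ has a pattern $\le n$. So it has pattern $n$ and satisfies $\mathsf P(q)$. By (E3) and (E1), $p\rhd^+q$. Symmetrically, $f\rhd^-g$.

The theory $E$ is consistent with $\mathrm{Th}(q,g)$, as the model $(q,-q)$ shows. So there is an extension $E'\supseteq E$ from $(q,g)$. Let $(q',g')$ be its trace, which is strictly $\sqsupseteq(p,f)$. By induction, every extension from $(q',g')$ is ample. These include $E'$, and by (∗) it is the only one.

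Since $E'$ is ample, (E3) gives $q\rhd^+q'$ and $g\rhd^-g'$. By Property 4, $p\rhd^+q'$ and $f\rhd^-g'$. By Property 3, some extension $G$ from $(p,f)$ contains $\mathsf P(q')\wedge\mathsf F(g')$.

By (E3), $G$ is an extension from $(q',g')$, so $G=E'\supseteq E$. By (E2), $G=E$. Hence $q'\le p$, contradicting $p<q\le q'$. ∎

We can now describe the algebraic extensions by the two relations alone. Put
$$R_\Theta(p,f)=\{(q,g): p\rhd^+q,\ f\rhd^-g,\ q\perp g\}.$$

**Property 7.** *$\mathrm{Ext}(\Theta,(p,f))$ is the set of $\sqsubseteq$-maximal members of $R_\Theta(p,f)$, and every member of $R_\Theta(p,f)$ lies $\sqsubseteq$-below one of them.*

*Proof.* Every algebraic extension belongs to $R_\Theta(p,f)$, by Property 6 and (E3). Every member of $R_\Theta(p,f)$ lies below an algebraic extension, by Property 3. Finally, suppose that $\mathrm{tr}(E)\sqsubseteq\mathrm{tr}(E')$ for extensions $E,E'$ from $(p,f)$. Both are extensions from $\mathrm{tr}(E)$, so they are equal by Property 6. ∎

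*Proof of Theorem 4.* Define, independently of the context,
$$\Delta^\sharp=\{\mathsf P(a)/\mathsf P(b):a\rhd^+_\Delta b\}\ \cup\ \{\mathsf F(a)/\mathsf F(b):a\rhd^-_\Delta b\}.$$
Fix $\Gamma$, and put $\Theta=\Delta\cup\Gamma$ and $\Sigma=\Delta^\sharp\cup\Gamma$. A *step* passes from $x$ to $x+b$, where $\mathsf P(a)/\mathsf P(b)\in\Sigma$ and $a\le x$.

We claim that $p\rhd^+_\Theta q$ iff finitely many steps lead from $p$ to $q$.

For the right-to-left direction, Property 4 reduces the claim to one step. This is immediate if the default is in $\Gamma$. Otherwise $a\rhd^+_\Delta b$. Put $\Delta'=\Delta\cup\{\top/\mathsf P(x)\}$. Then
$$a\rhd^+_{\Delta'}b\rhd^+_{\Delta'}x+b,$$
so $a\rhd^+_{\Delta'}x+b$ by Property 4. Replay a witnessing derivation from $(x,-(x+b))$. The added default now contributes nothing and can be omitted. Hence $x\rhd^+_\Theta x+b$.

For the other direction, let $p\rhd^+_\Theta q$, and take a partition $W$ for $\Theta,p,q$. Let $x$ be maximal among the actions over $W$ that are below $q$ and reachable from $p$ by steps.

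Every $\Delta$-derivable theory from $(x,-q)$ permits exactly $x$. Indeed, it is contained in an extension that permits exactly some $y$ over $W$, with $x\le y\le q$. Property 7, applied to $\Delta$, gives $x\rhd^+_\Delta y$. So $y$ is one step from $x$, and $y=x$.

Now replay, from $(x,-q)$, a $\Theta$-derivation witnessing $p\rhd^+_\Theta q$. All its consequents are true in $(q,-q)$. We show by induction that each theory along the way is $\Delta$-derivable from $(x,-q)$.

- A default of $\Delta$ preserves this.
- An F-default of $\Gamma$ forbids an action below $-q$, so it adds nothing.
- A P-default $\mathsf P(a)/\mathsf P(b)$ of $\Gamma$ has $b\le q$, and it has $a\le x$ by the induction hypothesis and the previous paragraph. By maximality $b\le x$, so it adds nothing.

The final theory contains $\mathsf P(q)$, so $q=x$. This proves the claim, and its dual is proved in the same way.

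It follows that the states reached by single $\Sigma$-derivations from $(p,f)$ are exactly the members of $R_\Theta(p,f)$. Any $\Sigma$-derivable state is a directed union of such members. By Property 7, each member lies below one of the finitely many elements of $\mathrm{Ext}(\Theta,(p,f))$. A directed union therefore lies below a single one. So the maximal $\Sigma$-derivable states are the maximal members of $R_\Theta(p,f)$, and
$$\mathrm{Ext}(\Delta^\sharp\cup\Gamma,(p,f))=\mathrm{Ext}(\Delta\cup\Gamma,(p,f)).\qquad∎$$

## 4 Illustrating Examples

Throughout this section the algebra is atomless.

**Example 1 (speed limits).** Let actions be finite unions of rational half-open intervals of speeds in $[0,1)$. For each rational $r\in[0,1]$, take the defaults $\top/\mathsf P([0,r))$ and $\top/\mathsf F([r,1))$. The algebraic extensions from $(0,0)$ are the Dedekind cuts. There is one for each real speed limit, and their lattice is the real interval $[0,1]$.

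**Example 2 (a uniform verdict).** Let $a\ne0,1$. The default $\top/\mathsf P(a)\vee\mathsf F(a)$ asks that $a$ be regulated as a whole. It is equivalent to the basic set
$$\{\mathsf P(x)/\mathsf P(a),\ \mathsf F(x)/\mathsf F(a): 0\ne x\le a\}.$$
While no nonzero part of $a$ has a verdict, the disjunction neither changes the trace nor blocks a basic default. Once some part has a verdict, it extends that verdict to all of $a$. It is blocked exactly when parts of $a$ have opposite verdicts. The displayed set behaves in the same way.

The remaining examples show that Theorem 4 needs (L), (Cut) and locality.

**Example 3 (Cut without the lattice).** Let $\Delta=\{\top/\neg\mathsf P(a)\}$ with $a\ne0,1$. Adding $\neg\mathsf P(a)$ consistently to $\mathrm{Th}(t)$ does not change the trace. So the credulous atoms are those of the context, and (Cut) holds.

Split $a$ into nonzero parts $x_1,x_2$ and add the defaults $\top/\mathsf P(x_i)$. The algebraic extensions from $(0,0)$ are $(a,0)$, $(x_1,0)$ and $(x_2,0)$. Thus (L) fails.

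**Example 4 (the lattice without Cut).** Let $a\perp b$ be nonzero with $a+b\ne1$, and put
$$\Delta=\{\top/\mathsf P(a)\wedge\mathsf F(b),\quad\top/\mathsf F(b),\quad\mathsf P(a)/\mathsf P(b),\quad\neg\mathsf F(b)/\mathsf P(a)\}.$$
The only algebraic extension from $(0,0)$ is $(a,b)$, whereas $(a,0)\Vdash_\Delta\mathsf P(b)$. So (Cut) fails.

To check (L), fix a context. Let $\mathcal K$ and $\mathcal L$ be the sets of algebraic extensions for $\Delta$ and for the basic set
$$\Sigma=\{\top/\mathsf P(a),\ \top/\mathsf F(b),\ \mathsf P(a)/\mathsf P(b)\}.$$
Note that $\neg\mathsf F(b)\in\mathrm{Th}(p,f)$ iff $p\cdot b\ne0$. Each $\Delta$-step is a sequence of $\Sigma$-steps, and $\Delta$-closed states are $\Sigma$-closed. So $\mathcal K$ consists of the $\Delta$-derivable members of $\mathcal L$.

If the initial permissions meet $b$, the last default of $\Delta$ replaces $\top/\mathsf P(a)$, and $\mathcal K=\mathcal L$. Otherwise there are two kinds of member to consider.

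- The members of $\mathcal L$ that forbid $b$ are all in $\mathcal K$, since the first default replaces $\top/\mathsf P(a)$. They include the least member of $\mathcal L$ and are closed under joins.
- Any other member of $\mathcal K$ permits a nonzero part of $b$, and derives its permissions without using prohibitions. Every member of $\mathcal L$ above it is in $\mathcal K$: derive those permissions first, and then use the last default in place of $\top/\mathsf P(a)$.

So the finite set $\mathcal K$ has a least element and is closed under joins. It is therefore a lattice.

**Example 5 (both conditions without locality).** Let $a\ne0,1$ and $b=-a$. Put
$$\Sigma=\{\top/\mathsf P(1),\ \top/\mathsf F(1),\ \top/\mathsf P(a),\ \top/\mathsf F(b)\}.$$
Obtain $\Delta$ by replacing each of the last two defaults with two copies, with prerequisites $\neg\mathsf P(1)$ and $\neg\mathsf F(1)$. From any state other than $(0,0)$, the set $\Delta$ behaves as $\Sigma$. From $(0,0)$, every atom is credulous. So (Cut) holds.

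For (L), fix a context with state $(0,0)$, and define $\mathcal K\subseteq\mathcal L$ as in Example 4. A *starter* is a default of the context with prerequisite $\top$ and a nonzero action in its consequent. The set $\mathcal K$ contains $(1,0)$, $(0,1)$, and every member of $\mathcal L$ that satisfies the consequent of a starter.

Any other member of $\mathcal L$ has two nonzero components. Their derivations must begin with $\top/\mathsf P(a)$ and $\top/\mathsf F(b)$, so that member is $(a,b)$. If $(a,b)\notin\mathcal K$, then no starter permits a part of $a$ alone, and only $(0,1)$ lies strictly below $(a,b)$. Hence $\mathcal K$ contains the least element and is closed under joins, so (L) holds.

Finally, $(a,b)$ is an algebraic extension of $\Delta$ both from $(0,b)$ and from $(a,0)$. For an equivalent basic set, the P-steps and F-steps could be combined to derive $(a,b)$ from $(0,0)$. But $\mathrm{Ext}(\Delta,(0,0))=\{(1,0),(0,1)\}$. So no such basic set exists.

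## 5 Final Remarks

Basic deontic defaults keep permissions and prohibitions apart, except where the two conflict. Theorem 4 shows that, for finite local sets over an atomless algebra, this separation can be recognized from the algebraic extensions alone, whatever formulas the defaults use.

The framework is that of [3]. The later algebraic treatment of DAL in [2] concerns the underlying monotonic logic. The argument for Theorem 1 is the classical construction of a complete lattice from a Galois connection, and Theorem 2(2) rests on the theory of the MacNeille completion [4]. Two-sided arguments of this kind are known for signed logic programs, in the work of Kunen [7] and Turner [14] (see also Maher [8]), and for bipartite argumentation frameworks, in the work of Dunne [5]. Amgoud and Prade [1] and Obiedkov and Sertkaya [11] relate stable extensions in argumentation to formal concepts. The results on signings and bipartiteness pass from a syntactic restriction to good behavior. We know of no earlier converse of the kind given by Theorems 3 and 4.

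Marek, Treur and Truszczyński [10] determine which families of theories are represented by normal default theories, and show that prerequisites can be eliminated. Theorem 2(1) is a counterpart for basic deontic defaults. Their question concerns one family at a time, whereas Theorem 4 asks for one replacement that works in all contexts. That notion of equivalence is a restricted form of the strong equivalence studied for default theories by Turner [15]. For Cut in default reasoning, see Makinson [9]. The $\Sigma_2^p$ bound in Property 2 matches the one for propositional default logic [6].

Several questions remain. Our equivalence compares permitted and forbidden actions rather than whole theories, and the set $\Delta^\sharp$ is infinite. It would be useful to know when a finite basic replacement exists, and how hard it is to decide (L) and (Cut). We also leave open the characterization for infinite sets of defaults and for non-normal defaults.

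## References

[1] L. Amgoud and H. Prade. A formal concept view of abstract argumentation. *ECSQARU*, LNCS 7958, 2013.

[2] C. Areces, V. Cassano, P. F. Castro and R. Fervari. Deontic action logics: a modular algebraic perspective. arXiv:2502.13756, 2025.

[3] P. F. Castro, V. Cassano, R. Fervari and C. Areces. An algebraic approach for action based default reasoning. *TARK*, 2019. arXiv:1907.09124.

[4] B. A. Davey and H. A. Priestley. *Introduction to Lattices and Order*, 2nd edition. Cambridge University Press, 2002.

[5] P. E. Dunne. Computational properties of argument systems satisfying graph-theoretic constraints. *Artificial Intelligence* 171, 2007.

[6] G. Gottlob. Complexity results for nonmonotonic logics. *Journal of Logic and Computation* 2, 1992.

[7] K. Kunen. Signed data dependencies in logic programs. *Journal of Logic Programming* 7, 1989.

[8] M. J. Maher. On signings and the well-founded semantics. *Theory and Practice of Logic Programming* 22, 2022.

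[9] D. Makinson. *Bridges from Classical to Nonmonotonic Logic*. King's College Publications, 2005.

[10] V. W. Marek, J. Treur and M. Truszczyński. Representation theory for default logic. *Annals of Mathematics and Artificial Intelligence* 21, 1997.

[11] S. Obiedkov and B. Sertkaya. Computing stable extensions of argumentation frameworks using formal concept analysis. *JELIA*, LNAI 14281, 2023.

[12] R. Reiter. A logic for default reasoning. *Artificial Intelligence* 13, 1980.

[13] K. Segerberg. A deontic logic of action. *Studia Logica* 41, 1982.

[14] H. Turner. Signed logic programs. *International Logic Programming Symposium*, 1994.

[15] H. Turner. Strong equivalence for logic programs and default theories (made easy). *LPNMR*, 2001.
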